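# THE SIZE OF THE DUALITY GAP SET FOR STRUCTURED CONVEX PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In McLinden's symmetric duality model, let the closed functions and cones be fixed, subject to his two conjugacy hypotheses, and let the linear transformation, right-hand side and linear cost vary. We determine how large the set of data with a duality gap can be when no constraint qualification is imposed. In Euclidean spaces, and in separable reflexive Banach spaces under a solidity assumption, the gaps at which exactly $j$ of the two problems are feasible lie on countably many Lipschitz surfaces of codimension $j+1$. This is sharp for $j=0,1,2$.

For finite gaps in Euclidean spaces, we give a necessary and sufficient condition for positive Hausdorff measure in codimension three. The measure is zero if each of the two functions in the Lagrangian is finite or is positively homogeneous of nonzero degree, although Hausdorff codimension three can still occur for a smooth objective. The codimension is at least four if both functions are quadratic, both are finite and quasi-separable, or both are finite and homogeneous of degree one. In the Euclidean results the cones are arbitrary closed convex cones.

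AMS Subject Classification: Primary 90C25; Secondary 90C46, 28A78

Key Words: Convex programming, Symmetric duality, Duality gap, Hausdorff measure

## EXPLANATION

The optimal values of a convex program and its dual are usually shown to agree under an interiority condition on the constraints. That condition can fail along a whole hypersurface of data, so even a one-parameter family of problems may be unable to avoid its failure. This paper shows that the data at which both problems are feasible and the values actually differ form a much smaller set. How much smaller depends on the nonlinear structure of the objective.

## 1. Introduction.

Consider the pair of problems

$$\inf\{h(x)+\langle c,x\rangle-k(z)\mid x\in P,\ Ax-b-z\in Q\},\tag{P}$$

$$\sup\{k^*(y)+\langle b,y\rangle-h^*(w)\mid y\in Q^*,\ c+w-A^*y\in P^*\},\tag{D}$$

where $h$ is convex, $k$ is concave, $P$ and $Q$ are convex cones, and $A$ is linear. This is McLinden's symmetric model [14], with a translation $b$ and a linear term $c$ displayed. It contains the linear, homogeneous and quadratic models of Duffin [7], Eisenberg [9] and Cottle [5].

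The duality theorem of [14], which rests on Rockafellar's theory [17], gives $\inf(P)=\max(D)$ when $b$ is interior to the set of feasible right-hand sides. We regard $h,k,P,Q$ as the *structure* and $(A,b,c)$ as the *data*, and ask how far equality of the values extends beyond that hypothesis.

Exact criteria for an individual problem are known; see Borwein, Burachik and Yao [3]. Work on the size of the exceptional set has dealt mainly with linear objectives. Schurr, Tits and O'Leary [18] showed that a generic $A$ admits no gap for any $b$ and $c$. Pataki and Tunçel [16] and Dür, Jargalsaikhan and Still [8] studied generic regularity, including Slater's condition. Borwein and Moors [4] proved that the maps giving a closed convex cone a nonclosed image form a $\sigma$-porous set, and Dinh and Pham [6] extended this to closed convex sets. For the semidefinite cone, Jiang and Sturmfels [12] showed that the Zariski closure of this set of maps is a hypersurface.

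These results bound the set on which a sufficient condition fails. We measure the set on which duality itself fails, for nonlinear $h$ and $k$. Let $E_j$ be the set of data for which $\inf(P)>\sup(D)$ and exactly $j$ of the two problems are feasible. Under the closedness and conjugacy hypotheses recalled in §2, the main results are these.

1. In separable reflexive Banach spaces, under a solidity assumption which is automatic in finite dimensions, $E_j$ lies on countably many Lipschitz surfaces of codimension $j+1$ (Corollary 1A).
2. In Euclidean spaces, $E_2$ has positive measure in codimension three exactly when an explicit condition holds on the faces of two effective domains (Proposition 5). The condition fails when each of $h,k^*$ is finite or positively homogeneous of some nonzero degree.
3. In Euclidean spaces, $E_2$ has codimension at least four for Cottle's model, for its finite quasi-separable analogue, and for the finite-valued case of Eisenberg's model, over arbitrary closed convex cones (Proposition 8).

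All the stated codimensions are attained. In the second result, measure zero cannot be improved to a smaller Hausdorff dimension, even when $k^*=0$ and $h$ has a Lipschitz gradient. Such questions are not settled by rewriting (P) in conic form, since only part of the resulting matrix would be variable.

The covering arguments in Propositions 1 and 6 follow Zajíček's method for monotone operators [20], and we use Minty's parametrization [15]. Tunçel and Wolkowicz [19] connected finite gaps with a failure of strict complementarity among recession directions; Proposition 6 measures a nonlinear counterpart of that failure. The quadratic case needs a further estimate, Proposition 7. It is in the spirit of the theorem of Ewald, Larman and Rogers [10] on segments in a convex surface, but its proof is different.

Notation is fixed in §2, and the general bound is proved in §3. In §4 the Euclidean problem is reduced to counting configurations of normal vectors. The exact criterion is in §5, the classical structures are treated in §6, and the examples are in §7. Some limitations are noted in §8.

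## 2. The model and its degenerate data.

Let $X$ and $U$ be nonzero separable reflexive Banach spaces. The data space is $\mathcal D=\mathcal L(X,U)\times U\times X^*$. Let $h$ be closed proper convex on $X$, let $k$ be closed proper concave on $U$, and let $P\subset X$, $Q\subset U$ be closed convex cones. We write $P^*$ for the dual cone, $P^\circ=-P^*$, and $\psi_S$ for the indicator of $S$. Thus $\psi_S^*$ is the support function. Conjugates and convolutions of concave functions are taken in the concave sense.

Following [14], we assume that $P\cap\operatorname{dom}h$ and $Q^*\cap\operatorname{dom}k^*$ are nonempty and that

$$(h+\psi_P)^*=h^*\,\square\,\psi_{P^\circ},\qquad (k^*-\psi_{Q^*})^*=k\,\square\,(-\psi_Q).\tag{H}$$

These assumptions involve only the structure. They hold whenever $h$ and $k^*$ are finite [14, Proposition 8(a)]. Put

$$f=h+\psi_P,\quad g=k\,\square\,(-\psi_Q),\quad \Phi(x,u)=f(x)-g(u),\quad C=\operatorname{dom}\Phi,\quad G=\operatorname{dom}\Phi^*.$$

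Then $\Phi$ is closed proper convex, and $\Phi^*(v,-y)=f^*(v)-g^*(y)$.

A *primal point* of $(A,b,c)$ is a point $p=(x,Ax-b)\in C$. A *dual point* is a point $q=(A^*y-c,-y)\in G$. Such points exist exactly when the corresponding problem is feasible. If both are feasible, then

$$\inf(P)-\sup(D)=\inf e(p,q),\qquad e(p,q)=\Phi(p)+\Phi^*(q)-\langle p,q\rangle\ge0,\tag{2.1}$$

the infimum being over the primal and dual points.

Since $\Phi$ and $\Phi^*$ are conjugates of one another,

$$\Phi(p+r)\le\Phi(p)+\psi_G^*(r),\qquad \Phi^*(q+s)\le\Phi^*(q)+\psi_C^*(s).\tag{2.2}$$

Consequently, whenever $\psi_G^*(r)$ and $\psi_C^*(s)$ are finite,

$$C+\mathbb R_+r\subset C,\qquad G+\mathbb R_+s\subset G,\qquad \langle r,s\rangle\le0.\tag{2.3}$$

Call $(A,b,c)$ *degenerate* if there are nonzero $d\in X$ and $\eta\in U^*$ such that

$$r=(d,Ad),\quad s=(A^*\eta,-\eta)\quad\text{satisfy}\quad \psi_C^*(s)\le\langle b,\eta\rangle,\quad \psi_G^*(r)\le-\langle c,d\rangle.\tag{2.4}$$

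We use the classical duality theorem in the following form [14, Propositions 6(a) and 7(c)]. If $b$ is interior to $A\operatorname{dom}f-\operatorname{dom}g$, then $\inf(P)=\sup(D)$, and the supremum is attained if finite. Symmetrically, if $c$ is interior to $A^*\operatorname{dom}g^*-\operatorname{dom}f^*$, the values agree and the infimum is attained if finite.

The solidity assumption is:

**(S)** Either $U$ is finite dimensional or $\operatorname{dom}k+Q$ has interior; and either $X$ is finite dimensional or $\operatorname{dom}h^*+P^\circ$ has interior.

Under (S), the separation theorem shows that a datum violating both interiority conditions is degenerate.

## 3. The bound for general structure.

A *Lipschitz surface of codimension $j$* in $\mathcal D$ is the graph of a Lipschitz map from a closed subspace of codimension $j$ to a complementary subspace.

**PROPOSITION 1.** For $j=0,1,2$, the degenerate data at which exactly $j$ of the problems are feasible lie on countably many Lipschitz surfaces of codimension $j+1$.

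**PROOF.** Take $j=2$. Label each datum by $(d,\eta,x,y)$, where $d,\eta$ satisfy (2.4) and $x,y$ give primal and dual points. Consider two labelled data, one of them primed, and let $\Delta=(\Delta A,\Delta b,\Delta c)$ be the primed datum minus the other. By (2.3) and (2.4),

$$\langle r,s'\rangle\le0,\qquad \langle p,s'\rangle\le\langle b',\eta'\rangle,\qquad \langle r',q\rangle\le-\langle c',d'\rangle,$$

and the same holds with the two data exchanged. Written out, these inequalities are

$$\begin{aligned}
\langle\Delta A\,d,\eta'\rangle&\le0\le\langle\Delta A\,d',\eta\rangle,\\
\langle\Delta A\,x-\Delta b,\eta'\rangle&\le0\le\langle\Delta A\,x'-\Delta b,\eta\rangle,\\
\langle\Delta A\,d,y'\rangle-\langle\Delta c,d\rangle&\le0\le\langle\Delta A\,d',y\rangle-\langle\Delta c,d'\rangle.
\end{aligned}\tag{3.1}$$

Fix a label $(\bar d,\bar\eta,\bar x,\bar y)$ and define

$$\Lambda(A,b,c)=\big(\langle A\bar d,\bar\eta\rangle,\ \langle A\bar x-b,\bar\eta\rangle,\ \langle A\bar d,\bar y\rangle-\langle c,\bar d\rangle\big).$$

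Since $\bar d,\bar\eta\ne0$, this map is onto $\mathbb R^3$. Let $R$ be a linear right inverse. If both labels lie in a small enough neighborhood of the fixed one, (3.1) gives $\|R\Lambda\Delta\|\le\frac12\|\Delta\|$, and hence

$$\|R\Lambda\Delta\|\le\|\Delta-R\Lambda\Delta\|.$$

The data with labels in this neighborhood thus form the graph of a Lipschitz map from a subset of $\ker\Lambda$ to the range of $R$. This map extends, coordinate by coordinate, to all of $\ker\Lambda$. The space of labels is separable, so countably many neighborhoods suffice.

For $j<2$, omit the label, the line of (3.1) and the component of $\Lambda$ belonging to each infeasible problem. ∎

**COROLLARY 1A.** Under (S), $E_j$ lies on countably many Lipschitz surfaces of codimension $j+1$. Outside countably many Lipschitz surfaces of codimension three, feasibility of both problems implies that their values agree and that at least one value is attained.

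**PROOF.** A nondegenerate datum satisfies one of the two interiority conditions of §2. ∎

## 4. Contacts and their enumeration.

From now on $X=\mathbb R^n$ and $U=\mathbb R^m$. Put

$$N=n+m,\qquad \ell=(n-1)(m-1),\qquad \nu=\dim\mathcal D=nm+N.$$

Let $\mathcal H^t$ be Hausdorff outer measure. A set of data has *codimension at least $j$* if it has $\sigma$-finite $\mathcal H^{\nu-j}$ measure. For a negative exponent this means that the set is empty.

Three standard facts will be used.

* If $S$ has $\sigma$-finite (zero) $\mathcal H^t$ measure, then $S\times\mathbb R^j$ has $\sigma$-finite (zero) $\mathcal H^{t+j}$ measure.
* If $I$ has $\sigma$-finite (zero) $\mathcal H^t$ measure and $\pi$ is a Lipschitz map between Euclidean spaces, then $\{z\mid\mathcal H^j(I\cap\pi^{-1}z)>0\}$ has $\sigma$-finite (zero) $\mathcal H^{t-j}$ measure. This follows from Eilenberg's inequality [11, 2.10.25].
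* The boundary of a convex subset of $\mathbb R^j$ has $\sigma$-finite $\mathcal H^{j-1}$ measure. So does the set of interior points of its domain at which a convex function on $\mathbb R^j$ is not differentiable [1].

Write $S_a$ for the *exposed face* of $S$ consisting of the maximizers of $\langle a,\cdot\rangle$. It may be empty or all of $S$. A *contact* is a quadruple $(p,q,r,s)$ with

$$p\in C_s,\qquad q\in G_r,\qquad\langle r,s\rangle=0.$$

It is a contact *of the datum* $(A,b,c)$ if $p,q$ are primal and dual points of that datum and $r=(d,Ad)$, $s=(A^*\eta,-\eta)$ with $d,\eta\neq0$.

By (2.4), every datum in $E_2$ has a contact. By (2.3), a datum with one contact has the four-dimensional family

$$(p+t_1r,\ q+t_2s,\ t_3r,\ t_4s),\qquad t_i>0.\tag{4.1}$$

The points $p$ and $q$ are the projections of $p+s$ and $q+r$ on $\operatorname{cl}C$ and $\operatorname{cl}G$. A contact is therefore a Lipschitz function of $(p+s,q+r)$, and the set of all contacts has $\sigma$-finite $\mathcal H^{2N}$ measure.

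**PROPOSITION 2.** (a) Let $S$ be a set of contacts of $\sigma$-finite (zero) $\mathcal H^t$ measure. The data whose contacts in $S$ have positive $\mathcal H^j$ measure form a set of $\sigma$-finite (zero) $\mathcal H^{t+\ell-j}$ measure.

(b) Let $R$ be a set of pairs $(r,s)$ of $\sigma$-finite (zero) $\mathcal H^t$ measure, invariant under separate positive scalings of $r$ and $s$. The data having a contact with $(r,s)\in R$ form a set of $\sigma$-finite (zero) $\mathcal H^{t+nm-3}$ measure.

The resulting exponent is $\nu-3$ when $(t,j)=(2N,4)$ in (a), or $t=N$ in (b).

**PROOF.** Suppose $\langle r,s\rangle=0$ and $d,\eta\ne0$. The transformations with the prescribed values of $Ad$ and $A^*\eta$ form an affine space of dimension $\ell$, depending smoothly on $(r,s)$.

In (a), $b$ and $c$ are polynomial functions of $A,p,q$. So the pairs consisting of a datum and one of its contacts in $S$ are covered by countably many Lipschitz images of subsets of $S\times\mathbb R^\ell$. Apply Eilenberg's inequality to the projection on $\mathcal D$.

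In (b), we have $\langle b,\eta\rangle=\psi_C^*(s)$ and $\langle c,d\rangle=-\psi_G^*(r)$. The function $\psi_C^*$ is $i$-Lipschitz on the set of $s$ for which $C_s$ contains a point of norm at most $i$, and similarly for $\psi_G^*$. So the triples (datum, $r$, $s$) are covered by countably many Lipschitz images of subsets of $R\times\mathbb R^{\ell+N-2}$. Each nonempty fiber over $\mathcal D$ contains a two-dimensional quadrant. Eilenberg's inequality gives the exponent $t+\ell+N-4=t+nm-3$. ∎

Call a contact *flat along* a subspace $M\subset\mathbb R^N$ if $(r,s)\in M\times M^\perp$.

**PROPOSITION 3.** There is a countable family of subspaces such that $\mathcal H^{2N}$-almost every contact is flat along one of them.

**PROOF.** Let $s(\alpha)$ be $\alpha$ minus its projection on $\operatorname{cl}C$, and define $r(\beta)$ likewise from $G$. Let $\mu$ be the image of Gaussian measure under $\beta\mapsto r(\beta)$.

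Starting from $Y_{-1}=\emptyset$, let $\mathcal M_i$ consist of the $i$-dimensional subspaces $M$ with $\mu(M\setminus Y_{i-1})>0$, and let $Y_i$ be the union of $Y_{i-1}$ with these subspaces. Inductively, $\mathcal M_i$ is countable, and every subspace of dimension at most $i$ is $\mu$-null outside $Y_i$. Countability holds because two members of $\mathcal M_i$ meet in a set which is null outside $Y_{i-1}$.

The sets $M\setminus Y_{i-1}$, for $M\in\mathcal M_i$ and $0\le i\le N$, cover $\mu$-almost every point. If $s\notin M^\perp$, then $(M\cap s^\perp)\setminus Y_{i-1}$ is null. Thus, for each $\alpha$ and almost every $\beta$, the equation $\langle r(\beta),s(\alpha)\rangle=0$ forces $(r(\beta),s(\alpha))\in M\times M^\perp$ for one of these $M$. Fubini's theorem and the Lipschitz parametrization of contacts finish the proof. ∎

The gap at a flat contact can be computed from the structure alone. Define

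$$\Gamma(r,s)=\inf\{e(p,q)\mid p\in C_s,\ q\in G_r\}\in[0,+\infty].$$

This function is invariant under separate positive scalings. It is Borel, since each set $\{\Gamma<t\}$ is the projection of a $\sigma$-compact set. If a datum has a contact $(p,q,r,s)$, then all its primal points lie in $C_s$ and all its dual points lie in $G_r$. Hence

$$\inf(P)-\sup(D)\ge\Gamma(r,s).\tag{4.2}$$

Call $(r,s)\in M\times M^\perp$ *regular* if the restriction of $\psi_G^*$ to $M$ is finite near $r$ and differentiable at $r$, and the restriction of $\psi_C^*$ to $M^\perp$ has the same properties at $s$.

**PROPOSITION 4.** Fix a subspace $M$. Outside a set of data of codimension at least four, equality holds in (4.2) for every contact of the datum which is flat along $M$. If $\dim M\neq m$, the whole set of data having such a contact has codimension at least four.

**PROOF.** The irregular pairs in $M\times M^\perp$ at which both support functions are finite have $\sigma$-finite $\mathcal H^{N-1}$ measure. By Proposition 2(b), we may assume that $(r,s)$ is regular.

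Every point of $G_r$ projects on $M$ to the gradient of $\psi_G^*|_M$ at $r$. Thus $G_r\subset q+M^\perp$, and similarly $C_s\subset p+M$. Take $p'\in C_s$ and $q'\in G_r$, and put $p_t=p+tr$, $q_t=q+ts$. As $t\to+\infty$, (2.2) and differentiability give

$$\Phi(p_t)\le\Phi(p')+t\,\psi_G^*\big(r+(p-p')/t\big)=\Phi(p')+\langle p_t-p',q\rangle+o(1),$$

and likewise $\Phi^*(q_t)\le\Phi^*(q')+\langle p,q_t-q'\rangle+o(1)$. Since $p_t-p'\in M$ and $q_t-q'\in M^\perp$,

$$\langle p_t-p',q\rangle+\langle p,q_t-q'\rangle=\langle p_t-p',q_t\rangle+\langle p',q_t-q'\rangle=\langle p_t,q_t\rangle-\langle p',q'\rangle.$$

Therefore $e(p_t,q_t)\le e(p',q')+o(1)$. As $p_t,q_t$ are primal and dual points, equality holds in (4.2).

For the last assertion, let $L$ be the graph of $A$. The spaces $L\cap M$ and $L^\perp\cap M^\perp$ contain $r$ and $s$, and their dimensions differ by $\dim M-m$. If $\dim M\ne m$, one of them has dimension at least two, say the first. By regularity and (2.3), we may then replace $t_1r$ in (4.1) by any vector of $L\cap M$ near $r$. The datum thus has a five-dimensional family of contacts, and Proposition 2(a) applies with $(t,j)=(2N,5)$. ∎

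## 5. The exact criterion in codimension three.

**PROPOSITION 5.** One has $\mathcal H^{\nu-3}(E_2)>0$ if and only if, for some $m$-dimensional subspace $M\subset X\times U$, the set

$$T_M=\{(r,s)\in M\times M^\perp\mid 0<\Gamma(r,s)<+\infty\}$$

has positive Lebesgue measure in $M\times M^\perp$.

**PROOF.** By Propositions 2(a), 3 and 4, $\mathcal H^{\nu-3}$-almost every datum in $E_2$ has a contact with $(r,s)\in T_M$, where $M$ belongs to a countable family of $m$-dimensional subspaces. If all these $T_M$ are null, Proposition 2(b) gives $\mathcal H^{\nu-3}(E_2)=0$.

Conversely, suppose $\dim M=m$ and $T_M$ has positive measure. Then $M\ne\{0\}\times U$. Indeed, $e$ is the sum of two Fenchel–Young differences, for $f$ and for $-g$. When $M=\{0\}\times U$, one argument of each is unrestricted in the definition of $\Gamma$, so $\Gamma$ vanishes wherever it is finite. It follows that almost every pair in $T_M$ is regular and has $d,\eta\ne0$.

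Consider the manifold of triples $(A,r,s)$ with

$$r=(d,Ad)\in M,\qquad s=(A^*\eta,-\eta)\in M^\perp,\qquad |d|=|\eta|=1.$$

Its dimension is $N-2+\ell=nm-1$. Call a triple *good* if $(r,s)$ is a regular pair in $T_M$ and the graph $L$ of $A$ meets $M$ only in $\mathbb Rr$.

For fixed $(r,s)$, the last condition holds for almost every admissible $A$. Its failure is an algebraic condition, and it holds for some $A$: the spaces $L/\mathbb Rr$ and $M/\mathbb Rr$ have complementary dimensions in $s^\perp/\mathbb Rr$, and being a graph is an open condition on $L$. So the good triples have positive measure.

At a good triple, the map $(x,u)\mapsto Ax-u$ from $M$ to $U$ has rank $m-1$. Its kernel is spanned by $r$ and its adjoint's kernel by $\eta$. Hence $(r,s)$ is locally a Lipschitz function of $A$. The transformations occurring in good triples therefore have positive $\mathcal H^{nm-1}$ measure.

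Fix a good triple. By regularity and (2.3), $C_s$ contains an open piece of a translate of $M$, and $G_r$ contains an open piece of a translate of $M^\perp$. Also $L^\perp\cap M^\perp=\mathbb Rs$. Thus the vectors

$$b=Ax-u\quad\big((x,u)\in C_s\big),\qquad c=A^*y-v\quad\big((v,-y)\in G_r\big)$$

fill convex sets of dimensions $m-1$ and $n-1$. By (4.2), all the resulting data belong to $E_2$. So the section of $E_2$ over $A$ has positive $\mathcal H^{N-2}$ measure. Since $(nm-1)+(N-2)=\nu-3$, Eilenberg's inequality gives $\mathcal H^{\nu-3}(E_2)>0$. ∎

**COROLLARY 5A.** Suppose that each of $h$ and $k^*$ is either finite or positively homogeneous of some nonzero degree. The two need not be of the same kind or degree. Then $\Gamma(r,s)\in\{0,+\infty\}$ whenever $\langle r,s\rangle=0$, and $\mathcal H^{\nu-3}(E_2)=0$.

**PROOF.** Define $\Gamma_\varphi$ for any closed proper convex $\varphi$ as $\Gamma$ was defined for $\Phi$. Then $\Gamma_{\varphi^*}(s,r)=\Gamma_\varphi(r,s)$, and $\Gamma$ is the sum of $\Gamma_f$ and $\Gamma_{-g}$ in the respective components. If $\Gamma(r,s)<+\infty$ and $\langle r,s\rangle=0$, both component pairings vanish, since each is nonpositive by the argument for (2.3).

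By symmetry, it suffices to prove $\Gamma_f(d,v)=0$ when $\langle d,v\rangle=0$ and the faces $(\operatorname{dom}f)_v$ and $(\operatorname{dom}f^*)_d$ are nonempty.

If $h$ is homogeneous of degree $a\ne0$, so is $f$. For $t>0$, the substitution $(x,w)\mapsto(tx,t^{a-1}w)$ preserves the two faces and multiplies $f(x)+f^*(w)-\langle x,w\rangle$ by $t^a$. The infimum is therefore zero.

If $h$ is finite, put $W=\operatorname{dom}h^*$. Then $\operatorname{dom}f^*=W+P^\circ$, so $d\in P$ and $\emptyset\ne W_d\subset(\operatorname{dom}f^*)_d$. Also $td\in(\operatorname{dom}f)_v$ for $t\ge0$. With $\beta=\psi_W^*(d)$, put

$$\tilde h(x)=\inf_{t\in\mathbb R}\{h(x+td)-t\beta\}.$$

The expression in braces is nonincreasing in $t$. The function $\tilde h$ is convex, at most $h$, and at least $\langle\cdot,w\rangle-h^*(w)$ for $w\in W_d$. It is thus finite and continuous. Direct calculation shows that its conjugate is $h^*+\psi_{W_d}$. Hence

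$$\Gamma_f(d,v)\le\tilde h(0)+\inf_{W_d}h^*=0.\qquad∎$$

**COROLLARY 5B.** Under the hypothesis of Corollary 5A, almost every translate of any Lipschitz three-parameter family of data misses $E_2$.

**PROOF.** The translations that fail form a Lipschitz image of a subset of $E_2\times\mathbb R^3$, which is $\mathcal H^\nu$-null. ∎

## 6. Special functional structure.

For the classical objectives, measure zero can be improved by a full dimension. Call $(r,s)$ *oblique* if $\langle r,s\rangle=0$ but $C_s-C_s$ is not orthogonal to $G_r-G_r$.

**PROPOSITION 6.** The oblique pairs have $\sigma$-finite $\mathcal H^{N-1}$ measure. The data having a contact with $(r,s)$ oblique have codimension at least four.

**PROOF.** Label an oblique pair by points $p_1,p_2\in C_s$ and $q_1,q_2\in G_r$ such that $a=p_1-p_2$ and $a'=q_1-q_2$ satisfy $\langle a,a'\rangle\neq0$. Fix a label. Let $(\Delta r,\Delta s)$ be the difference of two pairs whose labels are within $\varepsilon$ of it. Monotonicity of normal cones, and (2.3), give

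$$|\langle a,\Delta s\rangle|\le2\varepsilon|\Delta s|,\qquad|\langle\Delta r,a'\rangle|\le2\varepsilon|\Delta r|,\qquad\langle\Delta r,\Delta s\rangle\ge0.$$

Write $\Delta r+\Delta s=\lambda a+\zeta$ with $\zeta\perp a$. Both $|\Delta r|$ and $|\Delta s|$ are at most $|\lambda||a|+|\zeta|$. Pairing with $\Delta s$ gives $|\Delta s|\le2\varepsilon|\lambda|+|\zeta|$. Pairing with $a'$ then gives

$$|\lambda|\,|\langle a,a'\rangle|\le2\varepsilon(|\lambda||a|+|\zeta|)+|a'|(2\varepsilon|\lambda|+2|\zeta|).$$

For small $\varepsilon$, this bounds $|\lambda|$ by a multiple of $|\zeta|$. On this piece, $(r,s)$ is therefore a Lipschitz function of the projection of $r+s$ on $a^\perp$. Countably many pieces suffice. The second assertion follows from Proposition 2(b). ∎

The next result strengthens Proposition 3 for mutually orthogonal contacts of a cone.

**PROPOSITION 7.** Let $K\subset\mathbb R^N$ be a closed convex cone, and consider the quadruples with

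$$p,r\in K,\qquad q,s\in K^\circ,\qquad\langle p+r,q+s\rangle=0.$$

There is a countable family of subspaces $M$ such that, outside a set of $\sigma$-finite $\mathcal H^{2N-1}$ measure, each quadruple has $(r,s)\in M\times M^\perp$ for one of them.

**PROOF.** Write $\xi=\xi^++\xi^-$ for Moreau's orthogonal decomposition into the projections on $K$ and $K^\circ$. Both projections are nonexpansive. Put $\tau(\xi,\xi')=-\langle\xi^+,\xi'^-\rangle\ge0$, so that

$$\tau(\xi,\xi')+\tau(\xi',\xi)=\langle\xi^+-\xi'^+,\ \xi^--\xi'^-\rangle.\tag{6.1}$$

In a quadruple, the four pairings of $p,r$ with $q,s$ are nonpositive and have sum zero, so all vanish. Setting $\xi=p+r+q+s$ and $\zeta=p+q$, we get

$$\xi^+=p+r,\quad\xi^-=q+s,\quad\zeta^+=p,\quad\zeta^-=q.$$

The quadruple is thus a Lipschitz function of $(\xi,\zeta)$. Moreover, for every $\xi'$,

$$0\le-\langle p,\xi'^-\rangle\le\tau(\xi,\xi'),\qquad0\le-\langle\xi'^+,q\rangle\le\tau(\xi',\xi),\tag{6.2}$$

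and the same holds with $r,s$ in place of $p,q$.

Let $\Omega$ be the union of the open balls $B$ such that $\tau=0$ on $B\times B$. Countably many of them cover $\Omega$. For such a ball, the spans of $\{\xi'^+\mid\xi'\in B\}$ and $\{\xi'^-\mid\xi'\in B\}$ are orthogonal, and their sum contains $B$. They are therefore a subspace $M$ and its complement $M^\perp$. If $\xi\in B$, (6.2) gives $r\in M$ and $s\in M^\perp$.

It remains to count the quadruples with $\xi\notin\Omega$. Let $B$ be an open ball of diameter $\varepsilon$ centered outside $\Omega$. We show that all the vectors $\zeta$ belonging to quadruples with $\xi\in B$ lie in one slab of width $O(\varepsilon)$.

The number $t=\sup_{B\times B}\tau$ is positive. Choose $\xi_1,\xi_2\in B$ with $\tau(\xi_1,\xi_2)\ge t/2$, and put

$$\xi_3=\xi_1^++\xi_2^-,\qquad\omega=\xi_1^+-\xi_3^+=\xi_3^--\xi_2^-.$$

Each of $|\xi_3-\xi_1|$, $|\xi_3-\xi_2|$ and $|\omega|$ is at most $\varepsilon$. Expanding $-\langle\xi_3^++\omega,\xi_3^--\omega\rangle$ and using (6.1), we obtain

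$$\tau(\xi_1,\xi_2)=\tau(\xi_1,\xi_3)+\tau(\xi_3,\xi_2)+|\omega|^2\le3\varepsilon|\omega|.$$

Thus $t\le6\varepsilon|\omega|$, and in particular $\omega\ne0$. For $\xi\in B$,

$$\begin{aligned}
\tau(\xi,\xi_3)+\tau(\xi_3,\xi)&=\langle\xi^+-\xi_1^++\omega,\ \xi^--\xi_2^--\omega\rangle\\
&\le\tau(\xi,\xi_2)+\tau(\xi_1,\xi)-\tau(\xi_1,\xi_2)+2\varepsilon|\omega|\ \le\ 14\varepsilon|\omega|.
\end{aligned}$$

Now (6.2), applied to the two expressions for $\omega$, bounds both $|\langle p,\omega\rangle|$ and $|\langle\omega,q\rangle|$ by $14\varepsilon|\omega|$. Hence $|\langle\zeta,\omega\rangle|\le28\varepsilon|\omega|$, as claimed.

A bounded part of the complement of $\Omega$ is covered by $O(\varepsilon^{-N})$ such balls. Over each ball, a bounded part of the slab is covered by $O(\varepsilon^{1-N})$ sets of diameter $\varepsilon$. So each bounded set of the remaining pairs $(\xi,\zeta)$ has finite $\mathcal H^{2N-1}$ measure. ∎

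**PROPOSITION 8.** Let $h$ and $k^*$ be finite, and suppose that one of the following holds:

(a) $h$ and $k^*$ are positively homogeneous of degree one;

(b) $W=\operatorname{dom}h^*$ and $Z=\operatorname{dom}k$ have only countably many exposed faces.

Then $E_2$ has codimension at least four.

**PROOF.** By Proposition 6, we need only consider contacts for which

$$(C_s-C_s)\perp(G_r-G_r).\tag{6.3}$$

These faces are products, so (6.3) holds in the $X$ and $U$ components separately.

(a) Here $h=\psi_W^*$ with $W$ compact, and $f^*=\psi_{W+P^\circ}$. Let $x,w,d,v$ be the $X$ components of $p,q,r,s$. Then $x\in P\cap v^\perp$, $\langle d,v\rangle=0$ and $\langle d,w\rangle=h(d)$. The $X$ part of $e(p+tr,q+ts)$ is

$$h(x+td)-th(d)-\langle x,w\rangle.$$

As $t\to+\infty$, this tends to $h'(d;x)-\langle x,w\rangle=\max_{w'\in W_d}\langle x,w'-w\rangle$. The limit is zero by (6.3), since $0$ and $x$ both lie in the face $P\cap v^\perp$. The $U$ part tends to zero by symmetry. By (2.1), there is no gap.

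(b) With $K_0=P\times Q$, the faces at a contact are

$$C_s=(K_0\cap s^\perp)+(\{0\}\times Z_{-\eta}),\qquad G_r=(K_0^\circ\cap r^\perp)+(W_d\times\{0\}).$$

Divide the contacts satisfying (6.3) into countably many classes according to the pair of faces $(W_d,Z_{-\eta})$. Fix one class and points $w_0,z_0$ in its two faces. Put $p_0=(0,z_0)$ and $q_0=(w_0,0)$. Then $p_0\in C_s$ and $q_0\in G_r$ throughout the class.

We claim that any two contacts in the class satisfy

$$\langle r,s'\rangle\le0,\quad\langle p-p_0,s'\rangle\le0,\quad\langle r,q'-q_0\rangle\le0,\quad\langle p-p_0,q'-q_0\rangle\le0,\tag{6.4}$$

with equality when they coincide. The first inequality is (2.3). The next two hold because $p_0\in C_{s'}$ and $q_0\in G_r$. For the last, write

$$p-p_0=a+(0,z-z_0),\qquad q'-q_0=a'+(w'-w_0,0),$$

where $a\in K_0\cap s^\perp$, $a'\in K_0^\circ\cap r'^\perp$, and $z,w'$ lie in the two fixed faces. By (6.3) for the first contact, $p-p_0$ is orthogonal to $(w'-w_0,0)$. By (6.3) for the second, $a'$ is orthogonal to $(0,z-z_0)$. The pairing therefore equals $\langle a,a'\rangle\le0$. The equalities follow from (6.3) and the definition of a contact.

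Let $K$ be the closed convex cone generated by all the vectors $r$ and $p-p_0$ of the class. By (6.4), Proposition 7 applies to the quadruples $(p-p_0,q-q_0,r,s)$. The contacts of the class which are flat along none of the resulting subspaces have $\sigma$-finite $\mathcal H^{2N-1}$ measure. They form a set invariant under (4.1). By Proposition 2(a), their data have codimension at least four.

For each of the countably many subspaces, Proposition 4 and Corollary 5A show that the data with a flat contact have no gap, outside another set of codimension at least four. ∎

**COROLLARY 8A.** The conclusion of Proposition 8 holds if each of $h$ and $-k^*$ is a finite sum of functions of the following kinds:

* convex quadratic functions;
* powers of seminorms with exponent greater than one;
* functions $\varphi(\langle a,\cdot\rangle)$ with $\varphi$ finite and convex on $\mathbb R$.

**PROOF.** The conjugate of each summand has an affine set or an interval of a line as its domain. For a sum of finite convex functions these domains add, and so do their exposed faces. Thus $W$ and $Z$ have finitely many exposed faces. ∎

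## 7. Examples showing sharpness.

In all the examples, $Q=\{0\}$ and $k=-\psi_{\{0\}}$. Thus $k^*=0$, and (P) minimizes $h(x)+\langle c,x\rangle$ subject to $x\in P$ and $Ax=b$. Hypothesis (H) holds because $P=X$ or $h$ is finite.

Two examples use a compact set $S\subset[0,1]$ and a continuous $\theta:S\to[0,1]$ whose range is nowhere dense and whose graph has Hausdorff dimension two. To obtain them, start from continuous functions with graphs of dimension arbitrarily close to two [2]. For each exponent $t$ below its dimension, such a graph carries a probability measure giving mass $O(\varepsilon^t)$ to balls of radius $\varepsilon$ [13, Theorem 8.8]. Remove the points whose ordinates lie in a dense open set of projected measure less than one. The remainder is compact and has dimension at least $t$. Now take $t\uparrow2$, arrange shrinking copies over disjoint intervals so that they accumulate only at the origin, and add the origin.

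We also use the fact that taking the product with an open subset of $\mathbb R^j$ adds $j$ to Hausdorff dimension [13, Theorem 8.10].

**Example 1** ($E_0$ has codimension one). Take $X=U=P=\mathbb R$ and $h=0$. Both problems are infeasible when $A=0$, $b\neq0$ and $c\ne0$.

**Example 2** ($E_1$ has Hausdorff codimension two). Take $X=P=\mathbb R^3$ and $U=\mathbb R$, so $\nu=7$. For $\rho\in S$, put $d_\rho=(1,\rho,\rho^2)$ and $a_\rho=(\rho^2,-2\rho,1)$. Then $\langle a_\rho,d_{\rho'}\rangle=(\rho-\rho')^2$.

Let $\operatorname{epi}h$ be the convex cone generated by $(0,1)$ and the points $(d_\rho,\theta(\rho))$. It is closed, since the generators form a compact set whose convex hull misses the origin. Consider the data

$$A=\lambda a_\rho\ \ (\lambda>0),\qquad b=0,\qquad\langle c,d_\rho\rangle=-\theta(\rho).$$

They form a set of dimension $2+3=5$. The feasible set of (P) is $\mathbb R_+d_\rho$, and $\inf(P)=0$. Each datum is degenerate, with $d=d_\rho$ and $\eta=-1$. By Proposition 1, those with (D) feasible have dimension at most four. The rest belong to $E_1$, which therefore has dimension $\nu-2$.

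**Example 3** ($E_2$ has positive measure in codimension three). This is a familiar type of gap. Take $X=P=\mathbb R^2$ and $U=\mathbb R$, so $\nu=5$. Let $h(x)=\max\{-1,-\sqrt{x_1x_2}\}$ on $\mathbb R^2_+$, and $+\infty$ elsewhere. For $A=(\lambda,0)$ with $\lambda>0$, $b=0$ and $c=(c_1,0)$, one has $\inf(P)=0$ and $\sup(D)=-1$. These data fill a two-dimensional half-plane.

**Example 4** (Hausdorff codimension three with a smooth objective). Take $X=\mathbb R^4$ and $U=\mathbb R^2$, so $\nu=14$. Put

$$\chi(\delta)=\min\big\{1,\ \inf\{(\rho-\rho')^2\mid|\theta(\rho)-\theta(\rho')|\ge\delta\}\big\},\qquad
\Theta(z)=\tfrac12\int_0^z\chi\big(\operatorname{dist}(\zeta,\theta(S))\big)\,d\zeta.$$

The function $\chi$ is nondecreasing, and positive for $\delta>0$. Since $\theta(S)$ is nowhere dense, the Lipschitz function $\Theta$ is strictly increasing. The numbers $t_\rho=\Theta(\theta(\rho))\ge0$ satisfy

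$$|t_\rho-t_{\rho'}|\le\tfrac12(\rho-\rho')^2.\tag{7.1}$$

Let $\kappa$ be a primitive of $\Theta^{-1}$ on $I=\Theta([-1,2])$. It is differentiable and strictly convex. Let $P=P_0\times\mathbb R$, where $P_0$ is the cone over

$$\{(1,t,z)\mid t\in I,\ \kappa(t)\le z\le1+\max\kappa\}.$$

For $\rho\in S$ and $\beta,\mu\in\mathbb R$, write $t=t_\rho$, $\theta=\theta(\rho)$ and

$$\begin{gathered}
d=(1,t,\kappa(t),\rho),\qquad a=(\theta t-\kappa(t),-\theta,1,0),\qquad a'=(-\rho-\beta t,\beta,0,1),\\
u=(-t,1,0,0),\qquad w(\rho,\mu)=(-\rho^2,0,0,2\rho)+\mu u.
\end{gathered}$$

The vectors $a,a',u$ form a basis of $d^\perp$. Also $P\cap a^\perp=\mathbb R_+d+\mathbb Re_4$ and $P^*\cap d^\perp=\mathbb R_+a$, where $e_4$ is the last coordinate vector.

Let $W$ be the convex hull of the points $w(\rho,\mu)$ with $\rho\in S$ and $|\mu|\le1$. Define $h$ by $h^*=\frac12|\cdot|^2+\psi_W$. Then $h$ is finite and has a Lipschitz gradient. By (7.1), for $|\mu|\le1$,

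$$\langle d,w(\rho',\mu)\rangle=\rho^2-(\rho-\rho')^2+\mu(t_\rho-t_{\rho'})\le\rho^2-\tfrac12(\rho-\rho')^2.$$

Hence $W_d=\{w(\rho,\mu)\mid|\mu|\le1\}$. Consider the data

$$A=B\begin{pmatrix}a\\a'\end{pmatrix},\qquad b=B\begin{pmatrix}0\\b_2\end{pmatrix},\qquad c=c_1a+c_2a'-w(\rho,\mu),$$

with $B$ invertible and $0<\mu<1$. In computing the values we may take $B=I$.

The primal feasible set is $b_2e_4+\mathbb R_+d$. The inequality $h(x)\ge\langle x,w(\rho,0)\rangle-\frac12|w(\rho,0)|^2$ gives

$$\inf(P)\ge b_2c_2-\tfrac12|w(\rho,0)|^2.$$

In (D), pairing the constraint with $d$ forces $w\in W_d$ and $c+w-A^*y\in\mathbb R_+a$. So the constraint amounts to $w=w(\rho,\mu)$, $y_2=c_2$ and $y_1\le c_1$. Thus

$$\sup(D)=b_2c_2-\tfrac12|w(\rho,\mu)|^2<\inf(P).$$

The matrix $B$ consists of the last two columns of $A$. From $B^{-1}A$, $B^{-1}b$ and $c$ one recovers $(\rho,\theta)$ and $\beta,b_2,c_1,c_2,\mu$ by locally Lipschitz formulas. Hence $E_2$ has dimension $2+9=\nu-3$, although $\mathcal H^{\nu-3}(E_2)=0$ by Corollary 5A. So finiteness of $h$ and $k^*$ alone is not enough in Proposition 8.

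**Example 5** (codimension four in both cases of Proposition 8). Let $K=\{x\in\mathbb R^3\mid x_3\ge|(x_1,x_2)|\}$.

For (b), take $P=K$, $U=\mathbb R$ and $h(x)=\frac12x_2^2$, so $\nu=7$. Let $A=\lambda(-1,0,1)$, $b=0$ and $c=(-\beta,\mu,\beta)$, with $\lambda,\mu>0$. The primal feasible set is $\mathbb R_+(1,0,1)$, and $\inf(P)=0$. The dual constraint is solvable and forces $w=(0,-\mu,0)$, so $\sup(D)=-\mu^2/2$. These data form a set of dimension $3=\nu-4$.

For (a), take $P=K\times\mathbb R$, $U=\mathbb R^2$ and $h(x)=|x_4|$, so $\nu=14$. Put

$$a=(\cos\alpha,\sin\alpha,1,0),\qquad a'=(-\beta\sin\alpha,\beta\cos\alpha,0,1),\qquad\beta>0.$$

Form $A$ and $b$ as in Example 4, with $b_2>0$, and let $c=c_1a+c_2a'-\mu e_4$ with $|\mu|<1$. The primal feasible set is $b_2e_4+\mathbb R_+(-\cos\alpha,-\sin\alpha,1,0)$, so $\inf(P)=b_2(c_2+1-\mu)$. The dual constraint amounts to $y_2=c_2$, $y_1\le c_1$ and $w=\mu e_4$, so $\sup(D)=b_2c_2$. These data form a set of dimension $10=\nu-4$.

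## 8. Concluding comments.

First, hypothesis (H) cannot be omitted. Take $h$ from Example 3, with $P=\{x\mid x_1\le0\}$, $U=\mathbb R$, $Q=\{0\}$ and $k=0$. Then $\inf(P)=0$ and $\sup(D)=-1$ on the entire hyperplane $c_2=0$.

Second, if the structure is semialgebraic, then so is $E_2$. A semialgebraic set of zero $\mathcal H^{\nu-3}$ measure has dimension at most $\nu-4$. In that case Proposition 5 decides exactly between codimension three and codimension at least four.

Finally, §§4–6 are finite dimensional and concern equality of the values, not their attainment. We have not determined the largest possible Hausdorff dimension of $E_2$ for extended-real-valued homogeneous functions, or when one of $h,k^*$ is of type (a) in Proposition 8 and the other is of type (b). Corollary 5A gives measure zero in codimension three in both cases.

## REFERENCES

[1] Anderson, R. D., and Klee, V. L. (1952). Convex functions and upper semi-continuous collections. Duke Math. J. 19, 349–357.

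[2] Besicovitch, A. S., and Ursell, H. D. (1937). Sets of fractional dimensions (V): On dimensional numbers of some continuous curves. J. London Math. Soc. 12, 18–25.

[3] Borwein, J. M., Burachik, R. S., and Yao, L. (2012). Conditions for zero duality gap in convex programming. arXiv:1211.4953.

[4] Borwein, J. M., and Moors, W. B. (2010). Stability of closedness of convex cones under linear mappings II. J. Nonlinear Anal. Optim. 1, 1–7.

[5] Cottle, R. W. (1963). Symmetric dual quadratic programs. Quart. Appl. Math. 21, 237–243.

[6] Dinh, S. T., and Pham, T. S. (2020). Stability of closedness of closed convex sets under linear mappings. arXiv:2001.07896.

[7] Duffin, R. J. (1956). Infinite programs. In Annals of Mathematics Studies, No. 38. Princeton University Press, Princeton. 157–170.

[8] Dür, M., Jargalsaikhan, B., and Still, G. (2017). Genericity results in linear conic programming: a tour d'horizon. Math. Oper. Res. 42, 77–94.

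[9] Eisenberg, E. (1961). Duality in homogeneous programming. Proc. Amer. Math. Soc. 12, 783–787.

[10] Ewald, G., Larman, D. G., and Rogers, C. A. (1970). The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17, 1–20.

[11] Federer, H. (1969). Geometric Measure Theory. Springer, New York.

[12] Jiang, Y., and Sturmfels, B. (2020). Bad projections of the PSD cone. arXiv:2006.09956.

[13] Mattila, P. (1995). Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press, Cambridge.

[14] McLinden, L. (1977). Symmetric duality for structured convex programs. Technical Summary Report 1778, Mathematics Research Center, University of Wisconsin–Madison.

[15] Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346.

[16] Pataki, G., and Tunçel, L. (2001). On the generic properties of convex optimization problems in conic form. Math. Program. 89, 449–457.

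[17] Rockafellar, R. T. (1974). Conjugate Duality and Optimization. SIAM, Philadelphia.

[18] Schurr, S. P., Tits, A. L., and O'Leary, D. P. (2007). Universal duality in conic convex optimization. Math. Program. 109, 69–88.

[19] Tunçel, L., and Wolkowicz, H. (2012). Strong duality and minimal representations for cone optimization. Comput. Optim. Appl. 53, 619–648.

[20] Zajíček, L. (1978). On the points of multiplicity of monotone operators. Comment. Math. Univ. Carolin. 19, 179–189.
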